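# Exact Rates for Entropic Graph Estimators of Rényi Entropy and Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi entropy and mutual information are often estimated from the length of a minimum spanning tree or nearest-neighbor graph, built on the sample or on its coordinatewise ranks. The known bounds over Hölder classes gain nothing from smoothness beyond Lipschitz, and for ranks they exclude the bivariate case and all orders $\alpha\le1/2$. Pál, Póczos and Szepesvári (2010) posed both gaps as open problems. We prove that for every dimension $d\ge2$, order $\alpha\in(0,1)$ and smoothness $\beta>0$, the worst-case error has exact order $n^{-\alpha\beta/(\beta+d)}+n^{-1/d}$, for both graphs, with or without ranks, and with no lower bound on the density. In the bivariate case these estimators are therefore minimax up to a logarithmic factor at every smoothness level, and root-$n$ consistent over the class exactly when $\alpha\ge1/2+1/\beta$.

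## 1 Introduction

Measuring entropy and dependence without first estimating a density is a recurring task in feature selection, image registration and independent subspace analysis. *Entropic graph* estimators do this by summing the $p$-th powers of the edge lengths of a minimum spanning tree (MST) or nearest-neighbor (NN) graph. After normalization, the sum converges to $\int f^\alpha$ with $\alpha=1-p/d$ (Steele, 1988; Hero et al., 2002). Applied to coordinatewise ranks, the same statistic estimates Rényi mutual information and is invariant under increasing transformations of the marginals (Póczos et al., 2010; Pál et al., 2010). Its accuracy, however, is poorly understood. Pál et al. (2010, Section 8) ask for convergence rates under higher-order Hölder smoothness. They also ask for an analysis of the rank transform that removes their restrictions $d\ge3$ and $\alpha>1/2$.

We study the graph one point and one scale at a time. The number of MST edges longer than $t$ is determined by the components formed when points within distance $t$ are joined. The length of the tree is thus a mixture of the radii at which the component of a point first exceeds $k$ points. Each radius is monotone in the sample and rescales with it, so it can be compared directly with its counterpart under a constant density. This gives the rate
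$$
r_n:=\max\{n^{-\alpha\beta/(\beta+d)},\,n^{-1/d}\}
$$
for every smoothness $\beta>0$.

We then show that ranking does not change this rate. The difficulty is that ranking moves a point by about $n^{-1/2}$, which in the plane is the length of a typical edge. We show that the resulting changes in edge length cancel to first order, using a correlation inequality in one direction and a resampling of order statistics in the other.

Finally, we prove that $r_n$ is the exact worst-case rate of these estimators. When $d=2$, or when $\alpha\le1/d+1/\beta$, no estimator improves on it by more than a logarithmic factor.

## 2 Related Work

Rates for the MST under Hölder densities go back to Hero et al. (2003) and Koo & Lee (2007, Theorem 4). They treat $\beta\le1$ by approximating the density on blocks and paying a boundary cost for each block. Their exponent is $\alpha\beta/(d(1+\alpha\beta))$ for $\alpha>1/d$. For $\alpha\le1/d$ it is $\alpha\beta/(\beta+d)$, up to a logarithm at equality. Pál et al. (2010) obtain the same exponents for NN graphs with $\beta=1$. Our entropy bound is polynomially smaller whenever $\alpha>1/d$ or $\beta>1$, and our lower bound shows that the earlier exponent is sharp in the remaining cases.

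For ranks, Póczos et al. (2010) and Pál et al. (2010) control the displacement of each point. For Lipschitz copula densities, the latter paper obtains an additional error $n^{p/d-\min(p,1)/2}$, which vanishes only if $d\ge3$ and $\alpha>1/2$. Geenens & Lafaye de Micheaux (2022) use a rank-based NN statistic with $d=2$ and $\alpha=1/2$ to estimate the Hellinger correlation. Tran & Han (2024) meet the same planar obstruction for another rank-based graph statistic. We know of no earlier rate over Hölder classes in the excluded cases.

Shannon entropy is better understood. Jiao et al. (2018) use maximal inequalities to show that the fixed-$k$ NN estimator is nearly minimax on the torus for $\beta\le2$. Berrett et al. (2019) obtain efficiency with growing $k$ under additional regularity. These analyses use the explicit law of NN distances. They do not apply to the MST, whose edges can depend on distant points.

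Several of our ingredients are classical. The expansion of MST length by component size is due to Avram & Bertsimas (1992). Boundary effects for uniform samples were studied by Jaillet (1993) and Rhee (1994). To handle zeros of the density we use the theorem of Ghisi & Gobbino (2013) on roots of smooth functions. Our minimax benchmark adapts the moment-matching method of Lepski et al. (1999) and Han et al. (2020) to copulas.

## 3 Theoretical Setup

Standard tools are stated in Appendix A, and the theorems are proved in Appendix B. Fix $d\ge2$ and $\alpha\in(0,1)$, and set $p:=d(1-\alpha)$ and $Q:=[0,1]^d$. The target is
$$
A(f):=\int_Q f^\alpha .
$$
The Rényi entropy of a density $f$ is $(1-\alpha)^{-1}\log A(f)$. If $f$ is the copula density of a random vector, the Rényi mutual information of its coordinates is the negative of this quantity.

For a finite $V\subset\mathbb R^d$, let $G(V)$ be one of two graphs. The first is the Euclidean MST. The second is the directed NN graph that joins each point to its $k$-th nearest neighbor, when it exists, for each $k$ in a fixed finite nonempty set $S$. Put
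$$
L(V):=\sum_{e\in G(V)}|e|^p .
$$
This value does not depend on how ties are broken.

**Connectivity scores.** The *$t$-graph* of a point set joins all pairs at distance at most $t$. For the MST, let $N_t(x,V)$ be the size of the component of $x$ in the $t$-graph of $V\cup\{x\}$, and let $w_k:=1/(k(k+1))$. For the NN graph, let $N_t(x,V):=|(V\cup\{x\})\cap B(x,t)|$ and $w_k:=\mathbf 1\{k\in S\}$. In both cases define
$$
s_t(x,V):=\sum_{k\ge1}w_k\,\mathbf 1\{N_t(x,V)\le k\}.
$$
For the MST, $s_t=1/N_t$, so the scores add up to the number of components. Let $M_t(V)$ count the edges of $G(V)$ longer than $t$, and write $dt^p:=pt^{p-1}dt$. For both graphs,
$$
L(V)=\int_0^\infty M_t(V)\,dt^p,\qquad 0\le\sum_{x\in V}s_t(x,V)-M_t(V)\le C. \tag{1}
$$

Let $\Pi_\lambda$ denote a Poisson process on $\mathbb R^d$ with intensity $\lambda$, and set $\tau_k:=\inf\{t:N_t(0,\Pi_1)>k\}$. The usual normalizing constant can be written as
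$$
\gamma:=\int_0^\infty\mathbb E\,s_t(0,\Pi_1)\,dt^p=\sum_kw_k\,\mathbb E\tau_k^p .
$$

**Definition 3.1 (Entropic graph estimator).** For $U_1,\dots,U_n$ i.i.d. with density $f$ on $Q$,
$$
\widehat A_n:=\frac{L(\{U_1,\dots,U_n\})}{\gamma n^\alpha}.
$$

**Core intuition.** Measure distance in units of the local point spacing, and suppose the density changes by a fraction $\varepsilon$ per unit. A component of $k$ points has diameter $O(k)$, so the $k$-th radius is distorted by a fraction $O(\varepsilon k)$. Its weight is only $k^{-2}$, which keeps the total error near $\varepsilon$. This comparison is useful where $f$ exceeds $n^{-\beta/(\beta+d)}$. The region below that level produces the first term of $r_n$, and the boundary of $Q$ produces the second.

**Assumption 3.2 (Hölder density).** The density $f$ belongs to $\mathcal F(\beta,K)$: its partial derivatives on $Q$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $K$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$.

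**Remarks.** The density may vanish, and it satisfies no boundary condition. The estimator uses neither $\beta$ nor $K$. Since $K^{\alpha-1}\le A(f)\le1$, our upper bounds for $A(f)$ give the same rates, uniformly in probability, for entropy and mutual information. Constants $c,C>0$ depend only on $d,\alpha,\beta,K,S$. We write $\|Z\|_2:=(\mathbb EZ^2)^{1/2}$ and take $n\ge4$.

**Theorem 3.3 (Entropy rate).** *For both graphs and every $\beta>0$,*
$$
\sup_{f\in\mathcal F(\beta,K)}\|\widehat A_n-A(f)\|_2\le Cr_n .
$$

### 3.1 Unknown Marginals

Now let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with continuous marginal distribution functions $F_1,\dots,F_d$. The points $U_i:=(F_l(X_i^l))_{l\le d}$ are unobserved, so $\widehat A_n$ is an oracle. The rank-based estimator is
$$
\widetilde A_n:=\frac{L(\{\widehat U_1,\dots,\widehat U_n\})}{\gamma n^\alpha},\qquad \widehat U_i^l:=\frac{\operatorname{rank}(X_i^l)}{n}.
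$$

**Assumption 3.4 (Hölder copula).** The density $f$ of $U_i$ belongs to $\mathcal C(\beta,K)$, the set of members of $\mathcal F(\beta,K)$ with uniform marginals.

**Theorem 3.5 (Ranking preserves the rate).** *Under Assumption 3.4, for both graphs,*
$$
\|\widetilde A_n-\widehat A_n\|_2\le C\widetilde r_n,\qquad
\widetilde r_n:=\begin{cases}n^{-\alpha\min(\beta,1)/2},&\beta<2,\\ n^{-1/2}+n^{-\alpha}\sqrt{\log n},&\beta\ge2.\end{cases}
$$
*Here $\widetilde r_n=O(r_n)$, and $\widetilde r_n=o(r_n)$ unless $r_n=n^{-1/2}$. Hence*
$$
\sup_{f\in\mathcal C(\beta,K)}\|\widetilde A_n-A(f)\|_2\le Cr_n .
$$

**Remark 3.6 (Consistency without smoothness).** Consistency alone needs much less. Let $f$ be any copula density and fix $\xi\in(0,1/2)$. Given $U_i,U_j$, the number of observations between them in coordinate $l$ is $\mathrm{Bin}(n-2,|U_i^l-U_j^l|)$. By Bernstein's inequality and Borel–Cantelli, almost surely for large $n$, ranking changes every pairwise distance $s$ by at most $\xi s+C_\xi(\log n)/n$. Fact (G3) and Lemma B.1(i) then bound the change in $L$ by $C\xi n^\alpha+C_\xi n^{1-p}\log^pn$. Since $1-p<\alpha$, the estimator $\widetilde A_n$ inherits the strong consistency of $\widehat A_n$ (Steele, 1988; Pál et al., 2010, Theorem 2).

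### 3.2 Sharpness and Minimax Optimality

The lower bounds hold already for copulas, so they cover both estimation problems.

**Theorem 3.7 (Lower bounds).** *There is $K_0=K_0(d,\beta)$ such that the following hold for $K\ge K_0$ and all large $n$.*

*(i) Every estimator $T_n=T_n(U_1,\dots,U_n)$ satisfies*
$$
\sup_{f\in\mathcal C(\beta,K)}\|T_n-A(f)\|_2\ge c\big(n^{-\alpha\beta/(\beta+d)}(\log n)^{-2\alpha}+n^{-1/2}\big).
$$

*(ii) For both graphs and $T_n\in\{\widehat A_n,\widetilde A_n\}$, this supremum is at least $cr_n$.*

## 4 Comparison of Rates

The table lists exponents $a$ in error bounds of the form $n^{-a}$. The earlier bounds are those of Koo & Lee (2007) and Pál et al. (2010), applied with $\beta=1$.

| $d$ | $\alpha$ | $\beta$ | Earlier, entropy | Earlier, ranks | Exact, both |
|---|---|---|---|---|---|
| 2 | 3/4 | 1 | 3/14 | none | 1/4 |
| 2 | 3/4 | 4 | 3/14 | none | 1/2 |
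| 3 | 1/2 | 1 | 1/9 | none | 1/8 |
| 3 | 9/10 | 1 | 3/19 | 1/20 | 9/40 |
| 3 | 9/10 | 2 | 3/19 | 1/20 | 1/3 |

There are two regimes. If $\alpha\le1/d+1/\beta$, low-density regions determine the error, and the estimators are minimax within a factor $(\log n)^{2\alpha}$. If $\alpha\ge1/d+1/\beta$, the rate saturates at $n^{-1/d}$, which is exactly minimax for $d=2$.

**Conclusion.** We determined the worst-case rate of MST and NN estimators of Rényi entropy and mutual information over all Hölder classes, and showed that unknown marginals do not slow them down. We make no minimax claim in the saturated regime for $d\ge3$. The traveling salesman estimator of Póczos et al. (2010) is not covered, because our argument relies on the representation (1).

## Impact Statement

This work gives error guarantees for existing estimators. The guarantees assume independent observations and continuous marginals, and they weaken as the dimension grows. The constants are not explicit, so the bounds should not be used as confidence intervals.

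## A Background

### A.1 Poisson processes

We use the Mecke formula and the following facts (Last & Penrose, 2017).

**(P1)** Increasing the intensity lowers the probability of any event that is preserved by deleting points. We call such events *decreasing*.

**(P2)** (Harris inequality.) A decreasing and an increasing square-integrable function of a Poisson process have nonpositive covariance.

**(P3)** If $u\ge-1$ is bounded with bounded support, the likelihood ratio of $\Pi_{1+u}$ to $\Pi_1$ is $Z_u=e^{-\int u}\prod_{y\in\Pi_1}(1+u(y))$. Moreover, $\mathbb EZ_uZ_v=e^{\int uv}$.

**(P4)** If $N$ is Poisson with mean $\mu$, then $\mathbb E(1+N)^{-1}\le1/\mu$.

### A.2 Geometric graphs

**(G1)** The MST edges of length at most $t$ span the components of the $t$-graph, by Kruskal's algorithm.

**(G2)** On distinct points, both graphs have degrees bounded by $C$, counting incoming edges. This follows by covering space with cones of angular diameter below $60^\circ$.

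**(G3)** If labelled clouds $V,V'$ satisfy $|x_i'-x_j'|\le\phi(|x_i-x_j|)$ for a nondecreasing $\phi$, then $L(V')\le\sum_{e\in G(V)}\phi(|e|)^p$.

**(G4)** The MST minimizes $\sum|e|^p$ among spanning trees. The NN graph with $S=\{1,\dots,k\}$ minimizes it among directed graphs with all out-degrees equal to $\min(k,|V|-1)$. For these two graphs, in the absence of ties, the event that a given pair forms an edge is decreasing in the other points.

### A.3 Hölder functions

Every $f\in\mathcal F(\beta,K)$ extends to a function $F$ on $\mathbb R^d$, possibly negative outside $Q$, with $\beta$-Hölder norm at most $C$ (Stein, 1970, Chapter VI).

**Theorem A.1 (Ghisi & Gobbino, 2013, Theorem 2.2).** *Let $\beta>1$ and $1\le q<\beta/(\beta-1)$. If $g$ is a real $\beta$-Hölder function on a bounded interval, then $|g|^{1/\beta}$ is absolutely continuous. The $L^q$ norm of its derivative is bounded in terms of $\beta$, $q$, the length of the interval and the Hölder norm of $g$.*

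### A.4 Variance and lower bounds

**(S1)** (Efron–Stein.) If $Z$ is a function of independent variables and $Z_i$ is any function of all but the $i$-th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

**(S2)** (Le Cam; see Tsybakov, 2009, Chapter 2.) Suppose two priors give data laws at total variation distance at most $1-c$. Suppose also that, with probability tending to one, they place the target in two sets at distance $\Delta_n$. Then every estimator has worst-case root mean squared error at least $c'\Delta_n$ for large $n$.

**(S3)** (Bernstein; see Timan, 1963.) The uniform distance on $[0,1/2]$ from $u^\alpha$ to the polynomials of degree $D$ is at least $cD^{-2\alpha}$. By duality, if a continuous function has distance $\Delta$ from these polynomials, there are two probability measures with equal moments up to order $D$ whose integrals of that function differ by $2\Delta$.

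## B Proofs

Put $b:=\min(\beta,1)$, $b':=\min(\beta,2)$ and
$$
\theta:=\min\Big\{1,\frac{\alpha\beta d}{\beta+d}\Big\}.
$$
Then $r_n=n^{-\theta/d}$, $\theta<\beta$ and $\theta<d-p$. We write $B_R:=B(0,R)$ and let $\omega_d$ be the volume of $B_1$.

### B.1 Theorem 3.3

**Auxiliary lemmas for Theorem 3.3.** We need deterministic bounds on the graph, a radius within which the density is nearly constant, two percolation estimates, and a local comparison with the homogeneous process.

**Lemma B.1 (Packing and deletion).** *Let $V\subset Q$ have $m$ points and let $0<t\le\sqrt d$.*

*(i) $\sum_{x\in V}s_t(x,V)\le Ct^{-d}$. Hence the $j$-th longest edge has length at most $Cj^{-1/d}$, and $\sum_e|e|^q\le C_qm^{1-q/d}$ for $0\le q<d$.*

*(ii) At most $Ct^{1-d}$ edges with length in $(t,2t]$ meet a given hyperplane $\{x^l=a\}$.*

*(iii) For every $I\subset V$, $\ \sum_{x\in I}|L(V)-L(V\setminus\{x\})|\le C|I|^\alpha$.*

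**Lemma B.2 (Radius of regularity).** *There is $\Gamma:Q\to[1,\infty]$ with $\int_Q\Gamma\le C$ such that, whenever $\rho(x):=f(x)^{1/\beta}/\Gamma(x)>0$ and $|z|\le\rho(x)$,*
$$
|F(x+z)-f(x)|\le f(x)\,(|z|/\rho(x))^b .
$$
*If $\beta>1$, then also*
$$
|F(x+z)+F(x-z)-2f(x)|\le Cf(x)\,(|z|/\rho(x))^{b'} .
$$
*Moreover, there is a constant $C_0\ge1$ such that $\int_{B(x,t)}|F|\ge cf(x)t^d$ whenever $f(x)\ge C_0t^\beta$.*

**Lemma B.3 (Small and thin components).**

*(i) Suppose $\lambda\ge1/2$ on $B_R$. If $w_k>0$ and $k\le c(R/t)^{3/2}$, then $\mathbb P(N_t(0,\Pi_\lambda)\le k)\le Ce^{-ct^d}$. In particular, each moment of $\tau_k$ is bounded uniformly over all $k$ with $w_k>0$.*

*(ii) Take a homogeneous Poisson process of intensity at most $2$ on $B_R$, add the origin, and let $g\ge1$ be an integer. Consider the event that the component of $0$ in the $t$-graph has at most $k$ points and contains a point at graph distance $g$ from $0$. This event is impossible if $g\ge k$, and its probability is always at most*
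$$
\exp\{-\tfrac g2\exp(-4\omega_dt^dk/g)\}.
$$

**Lemma B.4 (Local comparison).** *Let $T\ge1$ and $\varepsilon\ge T^{-(1+d/\beta)}$. Suppose a bounded intensity $\lambda$ satisfies:*

*(a) $|\lambda(y)-1|\le(\varepsilon|y|)^b$ for $\varepsilon|y|\le1$;*

*(b) if $\beta>1$, $\ |\lambda(y)+\lambda(-y)-2|\le C(\varepsilon|y|)^{b'}$ for $\varepsilon|y|\le1$;*

*(c) $\int_{B_t}\lambda\ge ct^d$ for $t\le T$.*

*Then*
$$
\Big|\int_0^T\mathbb E\,s_t(0,\Pi_\lambda)\,dt^p-\gamma\Big|\le C\varepsilon^\theta .
$$

**Proof of Theorem 3.3.**

**Proof strategy.** We pass to a Poisson process on the whole space, remove long edges and low-density points, and apply Lemma B.4 at each remaining point. Put $h:=n^{-1/(\beta+d)}$, so that
$$
nh^{\beta+p}=h^{p-d}=n^\alpha h^{\alpha\beta}\le n^\alpha r_n .
$$

**Step 1 (variance and Poissonization).** Let $D_i$ be the absolute change in $L$ when $U_i$ is deleted. By Lemma B.1(iii), the $j$-th largest $D_i$ is at most $Cj^{\alpha-1}$. Therefore
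$$
\sum_iD_i^2\le C\kappa_n^2,\qquad\kappa_n:=n^{\alpha-1/2}+\sqrt{\log n}. \tag{2}
$$
By (S1), the standard deviation of $L$ is at most $C\kappa_n\le Cn^\alpha r_n$.

Let $\mu(m)$ be the mean of $L$ for $m$ observations. Lemma B.1(iii) with $I=V$ and exchangeability give $|\mu(m)-\mu(m-1)|\le Cm^{\alpha-1}$. Summing,
$$
|\mu(m)-\mu(n)|\le C|m^\alpha-n^\alpha|\le Cn^{\alpha-1}|m-n|. \tag{3}
$$
Let $\Pi:=\Pi_{n|F|}$ and $\Pi_Q:=\Pi\cap Q$. Since $|\Pi_Q|$ is Poisson with mean $n$, we have $\mathbb EL(\Pi_Q)=\mu(n)+O(n^{\alpha-1/2})$.

**Step 2 (long edges and the boundary).** By Lemma B.1(i), the range $t>h$ contributes at most $Ch^{p-d}$ to (1). For $t\le h$, consider the nonnegative sum
$$
\sum_{x\in\Pi_Q}\big[s_t(x,\Pi_Q)-s_t(x,\Pi)\big].
$$
For the MST, a component of $\Pi_Q$ contributes at most one, and only if it has a point within distance $t$ of $\partial Q$. For the NN graph, only such points contribute. Tiling this boundary layer by cubes of diameter $t$, as in the proof of Lemma B.1(i), bounds the sum by $Ct^{1-d}$. Counting the points in the layer bounds its mean by $Cnt$. Since
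$$
\int_0^1\min(t^{1-d},nt)\,dt^p\le C(n^{\alpha-1/d}+\log n),
$$
the Mecke formula gives
$$
\mu(n)=n\int_Qf(x)\int_0^h\mathbb E\,s_t(x,\Pi)\,dt^p\,dx+O(n^\alpha r_n). \tag{4}
$$

**Step 3 (low density).** The set $\{f<C_0h^\beta\}$ contributes at most $Cnh^{\beta+p}$ to (4). It contributes at most $Cn^\alpha h^{\alpha\beta}$ to $\gamma n^\alpha A(f)$. Both terms are $O(n^\alpha r_n)$.

**Step 4 (rescaling).** For $x$ with $f(x)\ge C_0h^\beta$ and $\Gamma(x)<\infty$, put
$$
\ell:=(nf(x))^{-1/d},\qquad\lambda(y):=\frac{|F(x+\ell y)|}{f(x)},\qquad T:=\frac h\ell,\qquad\varepsilon:=\frac{\ell}{\rho(x)}.
$$
Then $T=(f(x)/h^\beta)^{1/d}\ge1$ and $\varepsilon\ge\ell f(x)^{-1/\beta}=T^{-(1+d/\beta)}$. Lemma B.2 shows that $F\ge0$ on $B(x,\rho(x))$ and gives conditions (a)–(c).

The process $(\Pi-x)/\ell$ has intensity $\lambda$, and $nf(x)\ell^p=(nf(x))^\alpha$. By Lemma B.4, the remaining part of (4) differs from the corresponding part of $\gamma n^\alpha A(f)$ by at most
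$$
Cn^\alpha\int f^\alpha\varepsilon^\theta=Cn^{\alpha-\theta/d}\int f^{\,\alpha-\theta(1/d+1/\beta)}\,\Gamma^\theta\le Cn^\alpha r_n .
$$
The last step holds because the exponent of $f$ is nonnegative, $f\le K$ and $\Gamma^\theta\le\Gamma$. Dividing by $\gamma n^\alpha$ completes the proof. ∎

#### B.1.1 Proof of Lemmas

**Proof of Lemma B.1.** Tile $Q$ by $O(t^{-d})$ cubes of diameter $t$.

*Part (i).* For both graphs,
$$
s_t(x,V)\le C/|(V\cup\{x\})\cap B(x,t)|. \tag{5}
$$
The points of one tile therefore contribute at most $C$ in total. The other claims follow from (1) and the fact that there are at most $Cm$ edges.

*Part (ii).* The relevant edges have their endpoints in $O(t^{1-d})$ tiles, and each tile is within distance $2t$ of boundedly many others. Two MST edges longer than $t$ cannot join the same pair of tiles, since by (G1) the tree would contain a cycle. In the NN graph, a tile containing the tail of an edge longer than $t$ holds at most $\max S$ points.

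*Part (iii).* For the MST, attaching $x$ to its nearest neighbor turns a tree on $V\setminus\{x\}$ into a tree on $V$. Conversely, after removing $x$ from $G(V)$, we can connect all its former neighbors to the one closest to $x$. Thus
$$
|L(V)-L(V\setminus\{x\})|\le C\sum_{e\ni x}|e|^p .
$$
For the NN graph, let $k:=\max S$. We may assume $m\ge k+2$. Deleting $x$ affects only the edges leaving $x$ or leaving a point that has $x$ among its $k$ nearest neighbors. Each affected length, old or new, is at most the $(k+1)$-st neighbor distance of that point in $V$.

By (G2), the sum over $I$ is therefore at most $C$ times the sum of $|e|^p$ over the $C|I|$ longest edges of the MST, or of the NN graph with $S=\{k+1\}$. Part (i) bounds this by $C|I|^\alpha$. ∎

**Proof of Lemma B.2.** Let $P$ be the Taylor polynomial of $F$ at $x$ of degree $\lceil\beta\rceil-1$, so that $|F(x+z)-P(z)|\le C|z|^\beta$. Equivalence of norms on polynomials of this degree gives $\int_{B_t}|P|\ge ct^d|P(0)|$. Hence
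$$
\int_{B(x,t)}|F|\ge t^d(cf(x)-Ct^\beta),
$$
which proves the last claim. For $\beta\le1$, the first claim holds with constant $\Gamma$.

Let $\beta>1$ and $u:=|F|^{1/\beta}$. Fix finitely many nonzero vectors $v_j\in B_1$ such that no nonzero polynomial of degree at most $\lceil\beta\rceil-1$ vanishes at all of them. Set
$$
\Gamma_j(x):=\sup_{0<t\le1}\frac{|u(x+tv_j)-u(x)|}{t}.
$$
On each line parallel to $v_j$, the function $\Gamma_j$ is bounded by the maximal function of the derivative of $u$ along a segment of bounded length. Theorem A.1 with some $q>1$, the Hardy–Littlewood inequality and Fubini's theorem give $\int_Q\Gamma_j\le C$.

Put $\rho_1:=u(x)/[C_1(1+\sum_j\Gamma_j(x))]$ with $C_1:=\max(1,K^{1/\beta})$. Then $\rho_1\le1$, $\rho_1^\beta\le f(x)$ and $u(x+\rho_1v_j)\le2u(x)$. It follows that $|P(\rho_1v_j)|\le Cf(x)$ for every $j$. By equivalence of norms, every coefficient of $z\mapsto P(\rho_1z)$ has absolute value at most $Cf(x)$.

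For $|z|\le\rho_1$, the Taylor remainder is at most $Cf(x)(|z|/\rho_1)^\beta$. Consequently $|F(x+z)-f(x)|\le C_2f(x)|z|/\rho_1$ for some $C_2\ge1$. In the symmetric difference the linear terms cancel, which leaves at most $Cf(x)(|z|/\rho_1)^{b'}$. Take $\Gamma:=C_1C_2(1+\sum_j\Gamma_j)$. ∎

**Proof of Lemma B.3.**

*Part (i).* Since $k\ge1$, a small choice of $c$ forces $m:=\lfloor R/t\rfloor$ to be large. For the NN graph, the claim is a Poisson tail bound with $k\le\max S$.

For the MST, place a planar $(2m+1)\times(2m+1)$ array of $d$-dimensional cubes of side $t/(2\sqrt d)$, centered at the origin. The array lies in $B_R$, and points in equal or face-adjacent cubes are within distance $t$. The cubes are empty independently, each with probability at most $\eta:=e^{-ct^d}$. We may assume $\eta\le1/16$.

By planar duality, an occupied path can be blocked only by an empty path in which diagonal steps are allowed. There are at most $8^{j-1}$ such paths of $j$ cubes from a given start. The central cube is therefore joined to the boundary of the array by an occupied path, except with probability at most
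$$
\eta+\sum_jj\,8^{j-1}\eta^j\le C\eta .
$$

Divide the rows into strips of width between $\sqrt m$ and $3\sqrt m$, and do the same with the columns. Every strip has an occupied lengthwise crossing, except with probability at most $Cm^{3/2}\eta(8\eta)^{\sqrt m-1}\le C\eta$. These crossings form a connected set of at least $cm^{3/2}$ cubes. The path from the center traverses an outermost strip, so it meets this set. This proves the tail bound. Letting $R\to\infty$ with $\lambda=1$ gives $\mathbb P(\tau_k>t)\le Ce^{-ct^d}$.

*Part (ii).* A path of $g$ edges has $g+1$ points, so the event is impossible for $g\ge k$. In general, explore the component in generations indexed by graph distance. On the event, generations $0,\dots,g-1$ all have nonempty successors, and at least $g/2$ of them contain at most $2k/g$ points.

Given the exploration up to such a generation, the next one consists of the Poisson points in an unexplored region of volume at most $2\omega_dt^dk/g$. It is empty with conditional probability at least $\pi_0:=\exp(-4\omega_dt^dk/g)$. The probability of surviving $\lceil g/2\rceil$ such trials is at most $(1-\pi_0)^{g/2}\le e^{-g\pi_0/2}$. ∎

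**Proof of Lemma B.4.** By (5), (P4) and (c),
$$
\mathbb E\,s_t(0,\Pi_\lambda)\le C\min(1,t^{-d})\qquad(t\le T). \tag{6}
$$
The same bound holds for $\Pi_1$ and all $t$. Both terms in the lemma are thus bounded, and we may assume that $\varepsilon$ is small. Put $t_0:=\log(1/\varepsilon)$. Then $t_0\le T$, and by (a), $\lambda\ge1/2$ on the ball of radius $2^{-1/b}/\varepsilon$.

**Step 1 (large radii).** We claim that $\mathbb E\,s_{t_0}(0,\Pi_\lambda)\le C\varepsilon^d$. For the NN graph this follows from Lemma B.3(i), as $d\ge2$.

For the MST, take a centered cube of side comparable to $1/\varepsilon$ on which $\lambda\ge1/2$, tiled by cubes of side $t_0/(2\sqrt d)$. All tiles are occupied except with probability $C\varepsilon^{-d}e^{-ct_0^d}\le C\varepsilon^d$. In that case the component of $0$ contains every point of the large cube, and (P4) gives the claim.

Since $s_t$ is nonincreasing in $t$, (6) bounds the contribution of $t_0<t\le T$ by
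$$
C\int_0^\infty\min(\varepsilon^d,t^{-d})\,dt^p\le C\varepsilon^{d-p}\le C\varepsilon^\theta .
$$
The same holds for the contribution of $t>t_0$ to $\gamma$. It remains to bound $\sum_kw_k\Delta_k$, where
$$
\Delta_k:=\int_0^{t_0}\big(q_k^\lambda(t)-q_k^1(t)\big)\,dt^p,\qquad q_k^\lambda(t):=\mathbb P(N_t(0,\Pi_\lambda)\le k).
$$
We consider only $k$ with $w_k>0$, and use $w_k\le Ck^{-2}$.

**Step 2 (large components).** The terms with $k>\varepsilon^{-5/4}$ total at most $Ct_0^p\varepsilon^{5/4}$. For $k\le\varepsilon^{-5/4}$ and $t\le t_0$, Lemma B.3(i) gives
$$
q_k^\lambda(t)+q_k^1(t)\le Ce^{-ct^d}, \tag{7}
$$
so $|\Delta_k|\le C$. All terms with $k>1/\varepsilon$ therefore total at most $C\varepsilon$.

**Step 3 (monotone comparison).** Fix $k\le1/\varepsilon$, $t\le t_0$ and an integer $g\ge1$, and put $R:=(g+1)t$. For a configuration $V$, let $E^+$ be the event $N_t(0,V\cap B_R)\le k$. Let $E^-$ be the event that, in addition, all the points counted lie in $B_{R-t}$. Both events are decreasing and depend only on $V\cap B_R$, and
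$$
E^-\subset\{N_t(0,V)\le k\}\subset E^+ .
$$
Let $\pi$ bound the probability of $E^+\setminus E^-$ under constant intensities at most $2$.

Suppose $|\lambda-1|\le\delta\le1/2$ on $B_R$. For a constant intensity $a$, scaling gives $q_k^a(t)=\mathbb P(\tau_k>a^{1/d}t)$. Apply (P1) to $E^+$ with intensity $1-\delta$, and to $E^-$ with intensity $1+\delta$. This yields
$$
|q_k^\lambda(t)-q_k^1(t)|\le\mathbb P(|\tau_k-t|\le\delta t)+\pi. \tag{8}
$$

We use two choices of $g$. With $g=k$, we can take $\pi=0$ for both graphs. For the MST and $k\ge2$, the choice $g=\lceil8\omega_d(1+t)^dk/\log k\rceil$ gives $\pi\le\exp(-c\sqrt k/\log k)$ by Lemma B.3(ii). Write $k^*:=k$ in the first case and $k^*:=k/\log k$ in the second. In both,
$$
(\varepsilon R)^b\le\delta(t):=C(1+t)^{d+1}(\varepsilon k^*)^b .
$$

If $\delta(t)>1/2$, then (7) bounds the left side of (8) by $C\delta(t)e^{-ct^d}$. If $\delta(t)\le1/2$, then (8) applies by (a). In that case $|\tau_k-t|\le\delta(t)t$ forces $t\in[2\tau_k/3,2\tau_k]$ and $|t-\tau_k|\le2\tau_k\delta(2\tau_k)$. The $dt^p$-measure of such $t$ is at most $C\tau_k^p\delta(2\tau_k)$. Taking expectations and using the moment bounds of Lemma B.3(i), the two choices give respectively
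$$
|\Delta_k|\le C(\varepsilon k)^b,\qquad
|\Delta_k|\le C\Big(\frac{\varepsilon k}{\log k}\Big)^b+t_0^p\,e^{-c\sqrt k/\log k}. \tag{9}
$$

If $\theta<1$, then $\theta<b$, and the first bound gives
$$
\sum_{k\le1/\varepsilon}w_k|\Delta_k|\le C\varepsilon^b\log(1/\varepsilon)\le C\varepsilon^\theta .
$$
This proves the lemma for $\theta<1$.

**Step 4 (removing the logarithm when $\theta=1$).** Now $\beta>1$, so $b=1$ and $b'>1$. Put $a:=(b'-1)/(2d+4)$ and $k_0:=\varepsilon^{-a}$. For small $\varepsilon$, terms with $k>k_0$ occur only for the MST. The second bound in (9) gives
$$
\sum_{k_0<k\le1/\varepsilon}w_k|\Delta_k|\le C\varepsilon+C\varepsilon\sum_{\varepsilon^{-a}<k\le\varepsilon^{-1}}\frac1{k\log k}\le C\varepsilon .
$$

For the remaining terms, consider
$$
\Phi(V):=\sum_{k\le k_0}w_k\int_0^{t_0}\mathbf 1\{N_t(0,V)\le k\}\,dt^p .
$$
This function is bounded by $Ct_0^p$ and satisfies $\Phi(-V)=\Phi(V)$. It depends only on $V\cap B_R$ with $R:=k_0t_0$, because $N_t>k$ is always witnessed by $k+1$ points in $B_{kt}$.

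Put $u:=(\lambda-1)\mathbf 1_{B_R}$ and $\check u(y):=u(-y)$. By (a) and (b), in $L^2(\mathbb R^d)$,
$$
\|u\|^2\le C\varepsilon^2R^{d+2}\le1,\qquad\|u+\check u\|\le C\varepsilon^{b'}R^{d+2}.
$$
By the symmetry of $\Phi$, (P3) and Cauchy–Schwarz,
$$
\Big|\sum_{k\le k_0}w_k\Delta_k\Big|
=\Big|\mathbb E\Big[\Phi(\Pi_1)\Big(\frac{Z_u+Z_{\check u}}2-1\Big)\Big]\Big|
\le Ct_0^p\Big(\frac{e^{\|u\|^2}+e^{\langle u,\check u\rangle}}2-1\Big)^{1/2}.
$$
The expression in the last parentheses is at most $\|u+\check u\|^2/4+C\|u\|^4$. The right side is therefore at most $Ct_0^{p+d+2}\varepsilon^{(1+b')/2}\le C\varepsilon$. ∎

### B.2 Theorem 3.5

**Auxiliary lemmas for Theorem 3.5.** The NN length for a general $S$ is a finite signed sum of NN lengths for sets $\{1,\dots,k\}$. It suffices to bound the change in each of these under ranking, so we may assume (G4).

For $J\subset[d]$ and a sample $y\in Q^n$ without coordinate ties, let $y^J$ be the cloud in which the coordinates in $J$ are replaced by their ranks divided by $n$. Put $\Lambda_J(y):=L(y^J)$. Define $\Lambda_J(y_{-i})$ by deleting the $i$-th observation and recomputing the ranks, still dividing by $n$.

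**Lemma B.5 (Deletion with reranking).** *Let $D_i:=|\Lambda_J(y)-\Lambda_J(y_{-i})|$. Then $\sum_{i\in I}D_i\le C|I|^\alpha$ for every $I\subset[n]$. In particular, (2) holds for these $D_i$.*

**Lemma B.6 (Lengthening each edge).** *For every fixed $a>0$ and every $J\subset[d]$,*
$$
\mathbb E\sum_{e\in G(U^J)}\big[(|e|+a/n)^p-|e|^p\big]\le C_an^{\alpha-1/2}.
$$
*The same bound holds with $U^J$ replaced by a Poisson process of intensity $nf$ on $Q$.*

**Proof of Theorem 3.5.**

**Proof strategy.** By Lemma B.5 and (S1), both $\Lambda_{[d]}(U)$ and $\Lambda_\varnothing(U)$ have standard deviation at most $C\kappa_n\le Cn^\alpha\widetilde r_n$. It remains to compare their means. Step 1 shows that ranking cannot increase the mean by much. Steps 2–4 show, one coordinate at a time, that it cannot decrease the mean by much.

**Step 1 (upper comparison by negative correlation).** Let $\Pi$ be Poisson on $Q$ with intensity $nf$, and let $\widehat\Pi$ be its rank cloud, with ranks divided by $n$. By (G4), $L(\widehat\Pi)$ is at most the cost of $G(\Pi)$ in rank coordinates.

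Insert two points $x,y$ into $\Pi$. Their rank difference $z$ has coordinates
$$
|z^l|=\frac{1+\Pi(S_l)}{n},
$$
where $S_l$ is the slab between $x^l$ and $y^l$. Since the marginals are uniform, $\Pi(S_l)$ has mean $n|x^l-y^l|$.

Apply the Mecke formula to one factor at a time. Each application raises the remaining counts by at most one, so for any indices $l_1,\dots,l_{2d}$,
$$
\mathbb E\prod_{j=1}^{2d}\big(1+\Pi(S_{l_j})\big)\le\prod_{j=1}^{2d}\big(2d+n|x^{l_j}-y^{l_j}|\big).
$$
Expanding $|z|^{2d}$ gives $\mathbb E|z|^{2d}\le(|x-y|+C/n)^{2d}$. By Jensen's inequality, $\mathbb E|z|^p\le(|x-y|+C/n)^p$.

The variable $|z|^p$ is increasing in $\Pi$. The event $E$ that $(x,y)$ is an edge of $G(\Pi\cup\{x,y\})$ is decreasing. By (P2),
$$
\mathbb E[\mathbf 1_E|z|^p]\le\mathbb P(E)\,(|x-y|+C/n)^p .
$$
Integrating over $x,y$ with the Mecke formula and using Lemma B.6,
$$
\mathbb EL(\widehat\Pi)\le\mathbb EL(\Pi)+Cn^{\alpha-1/2}.
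$$

Let $\widetilde\mu(m)$ be the mean length for $m$ observations with ranks divided by $m$. Lemma B.5 gives
$$
|\widetilde\mu(m)-(1-1/m)^p\,\widetilde\mu(m-1)|\le Cm^{\alpha-1}.
$$
As $\widetilde\mu(m)\le Cm^\alpha$, the bound (3) holds for $\widetilde\mu$ too. With $N:=|\Pi|$, we obtain
$$
\mathbb EL(\widehat\Pi)=\mathbb E[(N/n)^p\,\widetilde\mu(N)]=\widetilde\mu(n)+O(n^{\alpha-1/2}).
$$
Together with (3) for $\mu$, this proves
$$
\mathbb E\Lambda_{[d]}(U)\le\mathbb E\Lambda_\varnothing(U)+Cn^{\alpha-1/2}. \tag{10}
$$

**Step 2 (fresh order statistics).** Fix $l\in[d]$ and put $J:=[l-1]$. Draw an independent uniform sample of size $n$ on $[0,1]$. Let $V_i$ be its order statistic whose index is the rank of $U_i^l$. These ranks form an independent uniform permutation, so $V_1,\dots,V_n$ are i.i.d. uniform. Obtain $Y_i$ from $U_i$ by replacing the $l$-th coordinate with $V_i$.

Condition on $U$. If the ranks of $U_i^l$ and $U_j^l$ differ by $k$, then $|V_i-V_j|$ has law $\mathrm{Beta}(k,n+1-k)$. Its $q$-th moment is at most $((k+q)/n)^q$ for every integer $q\ge1$. Expand the $2d$-th power of the distance and apply Jensen's inequality, as in Step 1. An edge $e$ of $G(U^{[l]})$ then has expected cost at most $(|e|+2d/n)^p$ in the cloud $Y^J$. By (G4) and Lemma B.6,
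$$
\mathbb E\Lambda_J(Y)\le\mathbb E\Lambda_{[l]}(U)+Cn^{\alpha-1/2}. \tag{11}
$$

**Step 3 (interpolation back to an i.i.d. sample).** Write $f(u,z)$ with $u$ the $l$-th coordinate, and condition on all the $U_i^l$ and $V_i$. The remaining coordinates $Z_i$ of the $Y_i$ are independent, with densities $g_i^0:=f(U_i^l,\cdot)$. Drawing them from $g_i^1:=f(V_i,\cdot)$ instead would make $Y$ unconditionally an i.i.d. sample from $f$.

Let $\mathbb E_s$ denote conditional expectation under the densities $g_i^s:=(1-s)g_i^0+sg_i^1$. For $0<s<1$, put
$$
a_i:=\frac{g_i^1-g_i^0}{g_i^s}(Z_i),\qquad\sigma:=\min(s,1-s).
$$
The function $s\mapsto\mathbb E_s\Lambda_J$ is a polynomial with derivative $\sum_i\mathbb E_s[\Lambda_Ja_i]$. Each $a_i$ has mean zero and is conditionally independent of $\Lambda_J(Y_{-i})$. Hence
$$
|\mathbb E\Lambda_J(U)-\mathbb E\Lambda_J(Y)|\le\int_0^1\mathbb E\,\mathbb E_s\sum_iD_i|a_i|\,ds. \tag{12}
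$$
Note that $g_i^s\ge\sigma(g_i^0+g_i^1)$, so $|a_i|\le1/\sigma$.

**Step 4 (bounding the interpolation).** Up to relabelling, the pairs $(U_i^l,V_i)$ are matching order statistics of two independent uniform samples. The $k$-th order statistic has mean $m_k:=k/(n+1)$ and variance at most $m_k(1-m_k)/n$.

*Case $\beta<2$.* Lemma B.5 and Hölder's inequality give
$$
\sum_iD_i|a_i|\le C\int_0^{1/\sigma}\#\{i:|a_i|>v\}^\alpha\,dv\le C\sigma^{\alpha-1}\Big(\sum_i|a_i|\Big)^\alpha .
$$
Moreover, $\mathbb E_s|a_i|=\int|g_i^1-g_i^0|\le C|U_i^l-V_i|^b$, so $\sum_i\mathbb E\,\mathbb E_s|a_i|\le Cn^{1-b/2}$. By Jensen's inequality and the integrability of $\sigma^{\alpha-1}$, (12) is at most $Cn^{\alpha-\alpha b/2}$.

*Case $\beta\ge2$.* Fix $z$ and put $\psi:=f(\cdot,z)$. Let $C_1$ bound both $|\psi'|$ and its Lipschitz constant. For $u\in(0,1)$, put $\delta:=\min(u,1-u)$ and $t:=\delta|\psi'(u)|/(2C_1)$. Moving a distance $t$ in the direction in which $\psi$ decreases gives
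$$
0\le\psi(u)-t|\psi'(u)|+C_1t^2\le\psi(u)-\frac{\delta\,\psi'(u)^2}{4C_1}.
$$
Thus $|\psi'|\le C\sqrt{\psi/\delta}$. Integrating the derivative of $\sqrt{\psi+\eta}$ and letting $\eta\downarrow0$,
$$
\big|\sqrt{\psi(u)}-\sqrt{\psi(v)}\big|\le C\big(|\sqrt u-\sqrt v|+|\sqrt{1-u}-\sqrt{1-v}|\big).
$$

The $k$-th order statistic $W$ satisfies $\mathbb E(\sqrt W-\sqrt{m_k})^2\le\operatorname{Var}(W)/m_k\le1/n$. The analogous bound holds for $1-W$. Therefore
$$
\sum_i\mathbb E\,\mathbb E_sa_i^2\le\frac2\sigma\sum_i\mathbb E\int\Big(\sqrt{g_i^1}-\sqrt{g_i^0}\Big)^2\le\frac C\sigma .
$$
By Cauchy–Schwarz and (2), (12) is at most $C\kappa_n\int_0^1\sigma^{-1/2}ds\le C\kappa_n$.

**Step 5 (conclusion).** In both cases, (11) and (12) give
$$
\mathbb E\Lambda_{[l-1]}(U)\le\mathbb E\Lambda_{[l]}(U)+Cn^\alpha\widetilde r_n .
$$
Summing over $l$ and combining with (10) proves the first claim.

For $\beta<2$ we have $b/2>\beta/(\beta+d)$, so $\widetilde r_n=o(r_n)$. For $\beta\ge2$ we have $n^{-\alpha}\sqrt{\log n}=o(r_n)$ and $n^{-1/2}\le r_n$. The last claim now follows from Theorem 3.3. ∎

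#### B.2.1 Proof of Lemmas

**Proof of Lemma B.5.** First delete the $i$-th point of $y^J$ without moving the others. Summed over $i\in I$, the changes total at most $C|I|^\alpha$ by Lemma B.1(iii).

Next, for each $l\in J$ in turn, close the missing rank by moving all points above it down by $1/n$. Let $V$ and $V'$ be the clouds before and after one such move. No distance increases, so $L(V')\le L(V)$.

For the reverse inequality, use the graph $G(V')$ on $V$. Only edges crossing one coordinate hyperplane become longer, each by at most $1/n$. Every edge has length at least $1/n$, so
$$
L(V)-L(V')\le\frac Cn\sum_{e\in G(V')\text{ crossing}}|e|^{p-1}.
$$
For $t\ge1/(2n)$, at most $Cnt$ points lie within $2t$ of the hyperplane, because coordinate $l$ consists of distinct multiples of $1/n$. By (G2) and Lemma B.1(ii), at most $C\min(nt,t^{1-d})$ crossing edges have length in $(t,2t]$. Summing over dyadic $t$,
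$$
L(V)-L(V')\le\frac Cn\sum_t\min(nt^p,t^{p-d})\le Cn^{\alpha-1}.
$$
These moves contribute at most $C|I|n^{\alpha-1}\le C|I|^\alpha$ in total. ∎

**Proof of Lemma B.6.** We prove the bound $C_an^{(1-p)/d}$. This suffices because $(1-p)/d=\alpha-1+1/d\le\alpha-1/2$.

If $p\ge1$, each summand is at most $C_a(|e|^{p-1}/n+n^{-p})$, and Lemma B.1(i) applies.

If $p<1$, each summand is at most $a|e|^{p-1}/n$. The edges longer than $n^{-1/d}$ contribute at most $C_an^{(1-p)/d}$ in expectation. The shorter edges contribute the same amount, by dyadic summation, provided the expected number of pairs within distance $t$ is at most $Cn^2t^d$.

For $J=\varnothing$ and for the Poisson process, this pair bound follows from $f\le K$. For $J\ne\varnothing$, we may assume $t\ge1/n$. Put $v:=\|U_1-U_2\|_\infty$, and suppose $v\ge4t$. The two transformed points can be within distance $t$ only if the coordinate attaining $v$ is ranked and at most $nv/4$ observations fall between them in that coordinate. That count is $\mathrm{Bin}(n-2,v)$, so the conditional probability is at most $e^{-cnv}$. The pair is therefore within distance $t$ with probability at most
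$$
\mathbb P(v<4t)+\mathbb Ee^{-cnv}\le C(t^d+n^{-d})\le Ct^d .\qquad∎
$$

### B.3 Theorem 3.7

**Auxiliary lemma for Theorem 3.7.** Let $1/(10h)$ be a large integer, and tile $[0,1/10]^d$ by $m:=(10h)^{-d}$ cells of side $h$. Put $\zeta(u):=u^\alpha+(1-u)^\alpha$.

**Lemma B.7 (A family of copulas).** *There are densities $f_u\in\mathcal C(\beta,K_0)$, indexed by $u\in[0,1/2]^m$, with the following properties.*

*(i) On cell $j$, the density $f_u$ is an affine function of $u_j$ alone and has mass $h^{\beta+d}$.*

*(ii) Outside the cells, $f_u$ does not depend on $u$, and it vanishes on the rest of $[0,1/5]^d$.*

*(iii) $A(f_u)=A_h+c_1h^{\alpha\beta}m^{-1}\sum_j\zeta(u_j)$, where $A_h$ does not depend on $u$ and $c_1>0$ is a constant.*

**Proof of Theorem 3.7.**

**Step 1 (the parametric bound).** Fix a smooth $g:[0,1]\to[-1,1]$ with $\int g=0$, $g=1$ on $[0,1/5]$ and $g=0$ on $[4/5,1]$. Consider the copula densities $1-s\,g(x^1)g(x^2)$, $|s|\le1$, which lie in $\mathcal C(\beta,K_0)$ for large $K_0$.

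Along this family, $A$ is strictly concave with its maximum at $s=0$. The values $s=1/2$ and $s=1/2+n^{-1/2}$ therefore give targets at least $cn^{-1/2}$ apart. Their $n$-sample laws have bounded Kullback–Leibler divergence. Now (S2) gives the term $n^{-1/2}$ in part (i).

**Step 2 (moment matching).** Choose $h$ with $nh^{\beta+d}\in[1/2,1]$, and put $D:=\lceil\log n\rceil$. On $[0,1/2]$, the function $(1-u)^\alpha$ is within $2^{-D}$ of its Taylor polynomial of degree $D$. By (S3), there are probability measures $\nu_0,\nu_1$ on $[0,1/2]$ with equal moments up to order $D$ whose integrals of $\zeta$ differ by at least $cD^{-2\alpha}$.

Draw the $u_j$ independently from $\nu_0$, or independently from $\nu_1$. The law of the assignment of observations to cells does not depend on $u$. Given that assignment, the likelihood of $k$ observations in cell $j$ is a polynomial of degree at most $k$ in $u_j$. The two mixtures therefore agree on the event that every cell holds at most $D$ observations. The complement has probability at most $m/(D+1)!\to0$.

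Under either prior, $m^{-1}\sum_j\zeta(u_j)$ has standard deviation $O(m^{-1/2})=o(D^{-2\alpha})$. Lemma B.7(iii) and (S2) give the lower bound $ch^{\alpha\beta}D^{-2\alpha}$. This completes part (i).

Part (ii) follows from part (i) if $r_n=n^{-1/2}$. Otherwise $\widetilde r_n=o(r_n)$, so by Theorem 3.5 it suffices to show that the worst-case bias of $\widehat A_n$ is at least $cr_n$.

**Step 3 (the case $r_n=n^{-\alpha\beta/(\beta+d)}$).** Fix a small $\eta>0$ and choose $h$ with $nh^{\beta+d}\in[\eta/2,\eta]$. Couple the samples for $u\equiv0$ and $u\equiv1/2$ so that they share the points $W$ outside the cells, and every other point stays in its own cell. Let $V,V'$ be the two sets of points in the cells. Their common size $N$ satisfies $\mathbb EN\le nh^\beta$.

The distance from $W$ to the cells is at least $1/10$, so the score sums are additive for $t<1/10$. By (1) and Lemma B.1(i),
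$$
L(V\cup W)=L(V)+L(W)+O(1),
$$
and likewise for $V'$.

Distances in $V$ and $V'$ differ by at most $2\sqrt d\,h$. For every $\xi\in(0,1)$ and $s\ge0$, we have $(s+2\sqrt d\,h)^p\le(1+\xi)s^p+C_\xi h^p$. By (G3) and Lemma B.1(i),
$$
|L(V)-L(V')|\le C\xi N^\alpha+C_\xi Nh^p .
$$
The two means of $\widehat A_n$ therefore differ by at most
$$
h^{\alpha\beta}\big(C\xi+C_\xi\eta^{p/d}\big)+Cn^{-\alpha}.
$$
The two targets differ by $c_1(2^{1-\alpha}-1)h^{\alpha\beta}$. Choosing first $\xi$ and then $\eta$ small, one of the two biases is at least $ch^{\alpha\beta}\ge c'r_n$ for large $n$.

**Step 4 (the case $r_n=n^{-1/d}$ with $d\ge3$).** Here $\alpha>1/d$. Take $f\equiv1$, and let $\Pi$ have constant intensity $n$ on $\mathbb R^d$. By the Mecke formula, scaling and (6),
$$
\mathbb E\sum_{x\in\Pi_Q}\int_0^{\sqrt d}s_t(x,\Pi)\,dt^p=\gamma n^\alpha+O(1).
$$
Replacing $s_t(x,\Pi)$ by $s_t(x,\Pi_Q)$ can only increase each term.

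Let $t\in[n^{-1/d},2n^{-1/d}]$, and let $x\in Q$ be within $n^{-1/d}/2$ of $\partial Q$. With probability at least $c$, the set $B(x,t)\cap Q$ contains no other point, while $B(x,t)\setminus Q$ contains at least one point (at least $\max S$ points for the NN graph). In that case the increase is at least $1/2$. Integrating over these $x$ and $t$ and using (1),
$$
\mathbb EL(\Pi_Q)\ge\gamma n^\alpha+cn^{\alpha-1/d}-C .
$$
By (3), returning to $n$ observations costs $O(n^{\alpha-1/2})=o(n^{\alpha-1/d})$. The bias is thus at least $cn^{-1/d}$ for large $n$. ∎

#### B.3.1 Proof of Lemma

**Proof of Lemma B.7.** Let $\varphi$ be a smooth density supported in $(0,1/2)^d$. Let $\varphi_0$ and $\varphi_1$ be the averages of $\varphi(\cdot-v/2)$ over $v\in\{0,1\}^d$ with even and odd coordinate sum, respectively. They have disjoint supports and equal integrals of their $\alpha$-th powers. Since $d\ge2$, they also have the same one-dimensional marginals.

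With $z_j$ the lower corner of cell $j$, put
$$
\psi_u(x):=h^\beta\sum_j\big[u_j\varphi_0+(1-u_j)\varphi_1\big]\Big(\frac{x-z_j}h\Big).
$$
The marginals $\mu_l$ and the total mass $\mu_0$ of $\psi_u$ do not depend on $u$. Let $\chi$ be a smooth density supported in $(4/5,1)$, and let $g$ be as in Step 1. Define
$$
f_u(x):=1-g(x^1)g(x^2)+\psi_u(x)-\sum_{l=1}^d\mu_l(x^l)\prod_{i\ne l}\chi(x^i)+(d-1)\mu_0\prod_{i=1}^d\chi(x^i).
$$

Direct integration shows that every marginal equals $1$. The terms containing $\chi$ are $O(h^\beta)$. They are supported where $x^1\ge4/5$ or $x^2\ge4/5$, and there $g(x^1)g(x^2)=0$. Hence $f_u\ge0$ for small $h$.

The bumps have disjoint supports, width $h$ and height of order $h^\beta$. The Hölder norms of $\psi_u$ and of its marginals are therefore bounded uniformly in $h$ and $u$, so $f_u\in\mathcal C(\beta,K_0)$.

Finally, $f_u=\psi_u$ on $[0,1/5]^d$. This gives (i) and (ii), and it gives (iii) with $c_1=10^{-d}\int\varphi_0^\alpha$. ∎
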